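\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\title{The limit shape and the radius of analyticity of deep random tanh neural networks on a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

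\begin{document}

\begin{abstract}
We determine the function computed by a wide $\tanh$ network with Gaussian Xavier weights and zero biases, with no restriction on the depth. For fixed input dimension $n_0$, width $n$ and $L$ hidden layers, the realization on $[0,1]^{n_0}$ is asymptotically $p^Tx/\sqrt{1+x^TAx}$. Here $p$ is its gradient at the origin, and $A$ is $2/n$ times the sum of the Gram matrices of the input Jacobians of the layers at the origin. The error estimate is relative, covers derivatives of all orders, and is uniform in $L$.

We also find the exact growth rate of the derivatives. The radius of analyticity $\rho$ on the cube satisfies $\rho^{-2}\sim\lambda_{\max}(A)+16\log n/(\pi^2n)$ in probability, again uniformly in $L$. For $L=o(n)$ this gives $\rho^2\sim n/(4L+16\pi^{-2}\log n)$. If $L/n\to\infty$, at any speed, then $A/8$ converges to an inverse Wishart matrix with $n_0+1$ degrees of freedom, the network becomes a multiple of the derivative of the multiquadric $\sqrt{1+x^TAx}$ in an independent uniform direction, and the radius obeys the Rayleigh law $\Prob(\rho>r)\to\exp(-4n_0r^2)$.
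\end{abstract}

\maketitle

\section{Introduction}

Error estimates for polynomial approximation and for higher-order quadrature depend on how fast the derivatives of a function grow with their order. For a smooth map $f:[0,1]^{n_0}\to\R$ and a compact set of directions $K\subseteq\R^{n_0}$, this growth is measured by
\[
    \Lambda(f;K):=\limsup_{k\to\infty}\Big(\frac1{k!}\max_{x\in[0,1]^{n_0}}\max_{v\in K}|\partial_v^kf(x)|\Big)^{1/k}.
\]
This is the infimum of all bases $b$ for which an estimate $|\partial_v^kf(x)|\leq Ck!\,b^k$ holds. We call $\rho(f):=1/\Lambda(f;\sphere^{n_0-1})$ the radius of analyticity of $f$ on the cube.

Dick, Feischl and Zehetgruber \cite{DFZ} proved factorial estimates for random $\tanh$ networks with Xavier initialization. For depth $L$ and width $n\gtrsim L^3n_0^2(1+\log n_0)$, they bound the square-free mixed derivatives with a base proportional to $L$. They point out that their argument does not give a holomorphic extension. For a random network the best base is itself a random variable, and we ask for its distribution.

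With the zero biases of the original Xavier scheme \cite{GB}, this question has an asymptotically exact answer at every depth. The reason is a feature of the setting of \cite{DFZ} that the more common fan-in scaling lacks. The first layer has variance $2/(n_0+n)$, so inputs from the unit cube produce preactivations of size $n^{-1/2}$. Each layer is then nonlinear to relative order $1/n$, which is also the order of the variance of its random fluctuations. The two effects accumulate over the same number of layers, and their joint effect can be summed in closed form.

\subsection{Related work.}
At fixed depth, a wide network and its derivatives are close to a Gaussian field \cite{FHMNP}. Variance recursions for higher input derivatives in this limit are studied in \cite{SS}. The ratio $L/n$ governs the finite-width corrections \cite{Hanin,HN}. The bounds of \cite{DFZ} hold for arbitrary fixed biases and are explicit in $n_0$. Our setting is narrower in these two respects. In exchange, we treat all derivatives and all depths, and we obtain asymptotic equalities.

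The closest results concern shaped activations. If its preactivations are multiplied by $\sqrt n$, a Xavier network has the activation $\sqrt n\tanh(t/\sqrt n)$. Up to a normalizing constant, it is therefore a shaped network in the sense of Li, Nica and Roy \cite{LNR}. They show that, for bounded $L/n$, the Gram matrix of finitely many real inputs converges to the solution of a stochastic differential equation. Hanin and Jiang \cite{HJ} use this equation for Bayesian inference. For weakly cubic activations and width much larger than depth, Hanin and Zlokapa \cite{HZ} derive a feature map of the form $x/\sqrt{1+c\|x\|_2^2}$. This is the case of our formula in which $A$ is a deterministic multiple of the identity. These works do not cover $L/n\to\infty$, where the output is exponentially small and only a relative error estimate is informative. Nor do they locate complex singularities. The poles of $\tanh$ networks have been used for a different purpose, namely to identify the parameters \cite{Fefferman,GT}.

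Our limit law rests on the identity of Dufresne \cite{Dufresne} for the integral of geometric Brownian motion, in the matrix form due to Rider and Valk\'o \cite[Theorem~1]{RV}. We need this identity jointly with a limiting direction, and we give a short direct proof of the joint statement. The independence it contains is closely related to the identities of Matsumoto and Yor \cite{MY} and to their matrix versions \cite[Theorems~4 and~8]{RV}.

\subsection{Setting and main results.}
Fix $n_0\in\N$ and let $n\geq\max\{n_0,3\}$. Let $W_1,W_2,\ldots$ be independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. Let $w\in\R^n$ be independent of them, with independent $\mathcal N(0,2/(n+1))$ entries. Let $M_0\in\R^{n\times n_0}$ consist of the first $n_0$ columns of $\sqrt{2n/(n+n_0)}\,I$. We define
\[
    y_0(x):=M_0x,\qquad z_\ell:=W_\ell y_{\ell-1},\qquad y_\ell:=\tanh z_\ell,\qquad \cR_L:=w^Ty_L.
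\]
The matrix $W_1M_0$ has independent $\mathcal N(0,2/(n_0+n))$ entries. Hence $\cR_L$ is exactly the scalar-output Xavier network of \cite{DFZ} with $L$ hidden layers and zero biases.

The Jacobian of $y_\ell$ at the origin is $M_\ell:=W_\ell\cdots W_1M_0$. Set
\[
    V_\ell:=M_\ell^TM_\ell,\qquad A_L:=\frac2n\sum_{\ell=0}^{L-1}V_\ell,\qquad p_L:=\nabla\cR_L(0)=M_L^Tw,\qquad
    \cS_L(x):=\frac{p_L^Tx}{\sqrt{1+x^TA_Lx}}.
\]
The relevant scales are
\[
    N:=\max\{\log n,\min\{L,n\}\},\qquad \kappa:=\sqrt{N/n}\in(0,1].
\]

\begin{theorem}[Closed formula]\label{thm:formula}
For every $\eta\in(0,1)$ there is $C=C(n_0,\eta)$ with the following property. For all $n\geq C$ and all $L\in\N$, with probability at least $1-\eta$,
\[
    |\partial^\nu\cR_L(x)-\partial^\nu\cS_L(x)|\leq\frac{C}{\sqrt N}\,\|p_L\|_2\,\nu!\,(C\kappa)^{|\nu|-1}
\]
holds for all $\nu\in\N_0^{n_0}\setminus\{0\}$ and all $x\in[0,1]^{n_0}$.
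\end{theorem}

Both functions vanish at the origin, so the theorem also gives $|\cR_L-\cS_L|\leq n_0CN^{-1/2}\|p_L\|_2$ on the cube. In the definition of $\Lambda$, the order of differentiation tends to infinity before the width does. This produces a term that is not visible in $\cS_L$.

\begin{theorem}[Growth rate of the derivatives]\label{thm:radius}
Let $K\subseteq\R^{n_0}$ be a compact set that contains a non-zero vector, and let
\[
    B_L:=A_L+\frac{16\log n}{\pi^2n}\,I.
\]
Then $\Lambda(\cR_L;K)^2/\max_{v\in K}v^TB_Lv\to1$ in probability as $n\to\infty$, uniformly in $L\in\N$.
\end{theorem}

When the depth is much larger than the width, all laws are explicit.

\begin{theorem}[Infinite depth]\label{thm:deep}
Let $X\in\R^{n_0\times(n_0+1)}$ and $\gamma\in\R^{n_0}$ be independent, with independent standard normal entries, and set $A:=8(XX^T)^{-1}$. If $n\to\infty$ and $L/n\to\infty$, then
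\[
    \frac{\cR_L(x)}{\|\nabla\cR_L(0)\|_2}\ \Longrightarrow\ \cS_\infty(x):=\frac{\partial_\gamma\sqrt{1+x^TAx}}{\|A\gamma\|_2}
\]
in distribution in $C^k([0,1]^{n_0})$ for every $k\in\N_0$. Moreover, for every $r>0$,
\begin{equation}\label{eq:rayleigh}
    \Prob\big(\rho(\cR_L)>r\big)\longrightarrow\exp(-4n_0r^2).
\end{equation}
\end{theorem}

Thus the radius of analyticity stops decreasing, in order of magnitude, once the depth reaches the width. An arbitrarily deep network retains a random nonlinear shape, which is described by finitely many parameters.

\subsection{Contributions.}
The argument consists of four steps.
\begin{enumerate}
    \item We identify the joint limit of $A_L$ and the direction of $p_L$ by Gaussian integration by parts.
    \item We regard each neuron as an element of a Hilbert algebra of holomorphic functions. The cubic term of $\tanh$ splits into a scalar factor and a third Hermite polynomial. The scalar factors can be multiplied out. The Hermite terms have the same size, but they are orthogonal across layers, which gains a factor $N^{-1/2}$.
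    \item An equivalent norm decays exponentially under multiplication by Gaussian matrices. With it we show that the errors created in late layers decay faster than the gradient does. This removes every restriction on the depth.
    \item On imaginary inputs $\tanh$ becomes $\tan$, and a scalar recursion forces a pole. This bounds $\Lambda$ from below in distribution. The bound has asymptotically the same law as the pathwise upper bound, so the two agree.
\end{enumerate}
Section~\ref{sec:linear} contains the first step, Section~\ref{sec:formula} the next two, and Section~\ref{sec:pole} the last. Section~\ref{sec:consequences} derives \eqref{eq:rayleigh} and further consequences. Standard analytic and probabilistic facts are collected in the appendix.

\subsection{Notation}
Limits are taken along an arbitrary sequence of pairs $(n,L)$ with $n\to\infty$. A limit that holds along every such sequence is uniform in $L$. We write $\Rightarrow$ for convergence in distribution, $\preceq$ for the order of real symmetric matrices, $\|\cdot\|_F$ for the Frobenius norm, and $\dir(v):=v/\|v\|_2$. For complex vectors, $\xi^T$ is the transpose and $\xi^*$ the conjugate transpose. Scalar functions act on vectors componentwise, and a scalar added to a matrix stands for a multiple of $I$. We let $\cF_\ell:=\sigma(W_1,\ldots,W_\ell)$ and
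\[
    \widehat A_\ell:=\kappa^{-2}A_\ell=\frac2N\sum_{s=0}^{\ell-1}V_s,\qquad \mu:=\frac{16\log n}{\pi^2N},\qquad \widehat B_L:=\kappa^{-2}B_L=\widehat A_L+\mu I.
\]
Here $N$ and $\kappa$ always refer to the full depth $L$.

\section{The linearized network}\label{sec:linear}

For fixed $v\neq0$, the ratios $\|M_\ell v\|_2^2/\|M_{\ell-1}v\|_2^2$ are independent copies of $\chi_n^2/n$. For fixed $t\in\R$,
\begin{equation}\label{eq:chi}
    \E(\chi_n^2/n)^{t/2}=\Big(\frac2n\Big)^{t/2}\frac{\Gamma((n+t)/2)}{\Gamma(n/2)}=1+\frac{t(t-2)}{4n}+O(n^{-2}).
\end{equation}
In particular, $\vartheta:=\E(\chi_n^2/n)^{1/2}\leq e^{-0.24/n}$ for large $n$. Let $Z$ be an $n_0\times n_0$ matrix of independent standard Brownian motions, and let
\[
    \dd G_t=G_t\big(\dd Z_t-\tfrac{n_0}2\,\dd t\big),\qquad G_0=I.
\]
The matrices $G_t$ are invertible. Up to its drift, $G_tG_t^T$ is one of the Brownian motions of ellipsoids of \cite{NRW}.

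\begin{lemma}\label{lem:linear}
\begin{enumerate}
    \item[(a)] For every $\eta>0$ there is $K_0$ such that, for large $n$, with probability at least $1-\eta$ we have $\|M_\ell\|_F\leq K_0e^{-\ell/(5n)}$ for all $\ell\in\N_0$.
    \item[(b)] We have $(V_{\lfloor2nt\rfloor})_{t\geq0}\Rightarrow(2G_tG_t^T)_{t\geq0}$, locally uniformly in $t$. In particular, if $L=o(n)$, then $\max_{\ell\leq L}\|V_\ell-2I\|_F\to0$ in probability.
    \item[(c)] The matrices $\widehat B_L$ and $\widehat B_L^{-1}$ are tight.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $m_\ell$ is a fixed column of $M_\ell$, then $\vartheta^{-\ell}\|m_\ell\|_2$ is a non-negative martingale with initial value at most $\sqrt2$. Apply the maximal inequality to each column.

(b) By \cite[Theorem~3.2]{LNR}, in the case of the identity activation, $V_{\lfloor nt\rfloor}$ converges to the driftless diffusion that starts at $2I$ and has covariation $\dd\langle V_{ab},V_{cd}\rangle=(V_{ac}V_{bd}+V_{ad}V_{bc})\,\dd t$. It\^o's formula gives $\dd(GG^T)=G(\dd Z+\dd Z^T)G^T$, so this diffusion is $2G_{t/2}G_{t/2}^T$.

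(c) On the event in (a), $\|\widehat A_L\|_F\leq CK_0^2\min\{L,n\}/N\leq CK_0^2$. Also $\mu\leq16/\pi^2$, with equality if $N=\log n$. If instead $N=\min\{L,n\}$, then $\widehat A_L\succeq2\min_{\ell<n}\lambda_{\min}(V_\ell)I$. By (b), this minimum is bounded away from zero in probability.
\end{proof}

The first component of the next identity is the matrix Dufresne identity of \cite{RV}.

\begin{proposition}\label{prop:invariance}
Let $X,\gamma$ be as in Theorem~\ref{thm:deep} and independent of $G$, and let $S:=XX^T$. For every $t_0>0$, the pair
\begin{equation}\label{eq:pair}
    \Big(\int_0^{t_0}G_tG_t^T\,\dd t+G_{t_0}S^{-1}G_{t_0}^T,\ \dir(G_{t_0}S^{-1}\gamma)\Big)
\end{equation}
has the same law as $(S^{-1},\dir(S^{-1}\gamma))$.
\end{proposition}
\begin{proof}
Reversing the order of the i.i.d.\ factors in the Euler scheme shows that $(G_{t_0-t}^{-1}G_{t_0})_{t\leq t_0}$ has the law of the solution of $\dd J=(\dd Z-\frac{n_0}2\dd t)J$, $J_0=I$. Define
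\[
    U_t:=(J_t^{-1})^T,\qquad C_t:=\Big(S^{-1}+\int_0^tU_s^TU_s\,\dd s\Big)^{-1},\qquad S_t:=U_tC_tU_t^T,\qquad \gamma_t:=U_tC_tS^{-1}\gamma.
\]
Substituting $G_t=J_{t_0}J_{t_0-t}^{-1}$, we see that \eqref{eq:pair} has the law of $(S_{t_0}^{-1},\dir(S_{t_0}^{-1}\gamma_{t_0}))$.

We have $\dot C=-CU^TUC$. Let $Y$ solve $\dot Y=-\frac12CU^TUY$ with $Y_0=X$. Then $YY^T$ and $C$ solve the same linear equation with the same initial value. Hence $X_t:=U_tY_t$ satisfies $X_tX_t^T=S_t$. By It\^o's formula, $\dd U=(\dd\widetilde Z+(\frac{n_0}2+1)\dd t)U$ with $\widetilde Z:=-Z^T$. Therefore
\[
    \dd X_t=\big(\dd\widetilde Z+(\tfrac{n_0}2+1-\tfrac12S_t)\,\dd t\big)X_t,\qquad
    \dd\gamma_t=\big(\dd\widetilde Z+(\tfrac{n_0}2+1-S_t)\,\dd t\big)\gamma_t.
\]
Thus $(X_t,\dir\gamma_t)$ is a diffusion with smooth coefficients. It does not explode, because the cubic drift decreases $\|X_t\|_F$. It suffices to show that the product of the standard Gaussian measure and the uniform measure on the sphere is invariant.

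Let $\phi(X,\gamma)$ be smooth, compactly supported in $X$, and positively homogeneous of degree zero in $\gamma$. Set
\[
    \mathsf X_{ij}:=\sum_{k=1}^{n_0+1}X_{jk}\frac{\partial}{\partial X_{ik}},\qquad \mathsf Y_{ij}:=\gamma_j\frac{\partial}{\partial\gamma_i},\qquad c_{ij}:=(n_0+1)\delta_{ij}-(XX^T)_{ij}.
\]
The noise contributes $\frac12\sum_{i,j}(\mathsf X_{ij}+\mathsf Y_{ij})^2-\frac12\sum_i(\mathsf X_{ii}+\mathsf Y_{ii})$ to the generator $\cL$. Adding the drift and using $\sum_i\mathsf Y_{ii}\phi=0$, we obtain
\[
    \cL\phi=\sum_{i,j}(\mathsf X_{ij}+c_{ij})\big(\tfrac12\mathsf X_{ij}\phi+\mathsf Y_{ij}\phi\big)+\tfrac12\|\gamma\|_2^2\,\Delta_\gamma\phi.
\]
Since $X$ has $n_0+1$ columns, integration by parts shows that $(\mathsf X_{ij}+c_{ij})\psi$ has Gaussian mean zero for every smooth compactly supported $\psi$. The last term is a spherical Laplacian and has mean zero on the sphere. Lemma~\ref{lem:echeverria} completes the proof.
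\end{proof}

\begin{corollary}\label{cor:jointlaw}
If $L/n\to\infty$, then $(A_L,\dir p_L)\Rightarrow(A,\dir(A\gamma))$.
\end{corollary}
\begin{proof}
Fix $t_0>0$ and let $m:=\lfloor2nt_0\rfloor$, so that eventually $m\leq L$. We have $p_L=M_m^Tg$, where $g:=W_{m+1}^T\cdots W_L^Tw$ is rotation invariant and independent of $\cF_m$. Given $\cF_m$, the direction of $p_L$ is therefore distributed as that of a $\mathcal N(0,V_m)$ vector. Since $\dir(S^{-1}\gamma)$ is uniform on the sphere, Lemma~\ref{lem:linear}(b) gives
\[
    (A_m,\dir p_L)\Rightarrow\Big(8\int_0^{t_0}G_tG_t^T\,\dd t,\ \dir(G_{t_0}S^{-1}\gamma)\Big).
\]
By Lemma~\ref{lem:linear}(a) and (b), $G_{t_0}\to0$ in probability as $t_0\to\infty$. Proposition~\ref{prop:invariance} then shows that the right-hand side converges in distribution to $(A,\dir(A\gamma))$. Finally, $\|A_L-A_m\|_F\leq CK_0^2e^{-4t_0/5}$ on the event in Lemma~\ref{lem:linear}(a), uniformly in $n$ and $L$. Let $t_0\to\infty$.
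\end{proof}

\section{A closed formula for random neural networks}\label{sec:formula}

We work in the rescaled variable $\xi=\kappa x$. The following proposition is the main estimate. It is valid on complex domains that come arbitrarily close, on this scale, to the first singularity.

\begin{proposition}\label{prop:main}
Suppose that $\kappa\to\alpha\in[0,1]$. Let $Q$ be a fixed positive definite matrix, let $\delta,\eta\in(0,1)$, and set
\[
    \Omega:=\alpha[0,1]^{n_0}+\{v\in\C^{n_0}:v^*Qv<1\}.
\]
There is $C>0$ such that, for large $n$, the following holds outside an event of probability $\eta$. If $\widehat B_L\preceq(1-\delta)Q$, then $\xi\mapsto\cR_L(\xi/\kappa)$ extends to a bounded holomorphic function on $\Omega$, and
\begin{equation}\label{eq:main}
    \sup_{\xi\in\Omega}|\cR_L(\xi/\kappa)-\cS_L(\xi/\kappa)|\leq C\,\frac{\sqrt n}{N}\,\|p_L\|_2.
\end{equation}
\end{proposition}
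\begin{proof}
Let $\cH$ be the Hilbert algebra of holomorphic functions on $\Omega$ from Lemma~\ref{lem:algebra}. For $y\in\cH^n$, write
\[
    \|y\|_n^2:=\frac1n\sum_{i=1}^n\|y_i\|_\cH^2,\qquad q(y):=\frac1n\sum_{i=1}^ny_i^2\in\cH.
\]
We regard $y_\ell$ and $z_\ell$ as functions of $\xi$. Choose $K_0$ from Lemma~\ref{lem:linear}(a) for the failure probability $\eta/2$. Let $\varepsilon\in(0,1)$ be a small number, to be fixed in Step~4 in terms of $\delta$ and $\Omega$ only. Constants $c,C$ may depend on $\Omega,Q,\delta,\varepsilon,K_0$, but not on $n$, $L$ or the layer.

\smallskip\noindent\emph{Step 1: regular layers.}
Define
\[
    a_\ell(\xi):=(1+\xi^T\widehat A_\ell\xi)^{-1/2},\qquad u_\ell(\xi):=\kappa^{-1}a_\ell(\xi)M_\ell\xi,\qquad b_\ell:=N^{-1}e^{-2\ell/(5n)}.
\]
Then $u_0=y_0$ and $w^Tu_L(\xi)=\cS_L(\xi/\kappa)$. We call layer $\ell\in\{0,\ldots,L\}$ regular if all earlier layers are regular and the following conditions hold.
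\begin{enumerate}
    \item[(R1)] $\|M_\ell\|_F\leq K_0e^{-\ell/(5n)}$ and $\widehat A_{\min\{\ell+1,L\}}+\mu I\preceq(1-\delta)Q$. If $N\leq\log^2n$, we also require $V_\ell\preceq2(1+\varepsilon)I$.
    \item[(R2)] If $\ell\geq1$, then $\sup_\Omega|z_{\ell,i}|\leq(1-\varepsilon)\pi/2$ for every $i$.
    \item[(R3)] $\|y_\ell-u_\ell\|_n\leq\varepsilon\sqrt{b_\ell}$.
\end{enumerate}
By (R2) and induction, $y_\ell\in\cH^n$ for every regular layer. Let $I_\ell$ be the indicator that layer $\ell$ is regular. It is $\cF_\ell$-measurable, because $\widehat A_{\ell+1}$ is.

If $0\preceq P\preceq(1-\delta)Q$ and $\xi\in\Omega$, then
\[
    \operatorname{Re}(1+\xi^TP\xi)\geq1-(\operatorname{Im}\xi)^TP\operatorname{Im}\xi\geq\delta.
\]
Hence $P\mapsto(1+\xi^TP\xi)^{-1/2}$, with the principal branch, maps this compact convex set into $\cH$ with two bounded derivatives. We have $\widehat A_{\ell+1}-\widehat A_\ell=2V_\ell/N$ and $q(u_\ell)=a_\ell^2\,\xi^TV_\ell\xi/N$. For a regular layer $\ell<L$, conditions (R1), (R3) and Taylor's formula therefore give
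\begin{equation}\label{eq:sizes}
    \|\kappa^{-1}M_\ell\xi\|_n+\|u_\ell\|_n+\|y_\ell\|_n\leq C\sqrt{b_\ell},\qquad \|a_{\ell+1}-a_\ell+a_\ell q(u_\ell)\|_\cH\leq Cb_\ell^2.
\end{equation}

\smallskip\noindent\emph{Step 2: one layer.}
For a regular layer $\ell<L$, set
\[
    D_\ell:=(a_\ell-a_{\ell+1})\kappa^{-1}M_\ell\xi-q(y_\ell)y_\ell,\qquad H_{\ell+1}:=z_{\ell+1}^3-3q(y_\ell)z_{\ell+1}.
\]
Let $r_{\ell+1}$ equal $\tanh z_{\ell+1}-z_{\ell+1}+z_{\ell+1}^3/3$ in the coordinates that satisfy the bound in (R2), and zero in the others. If layer $\ell$ is not regular, set $D_\ell=H_{\ell+1}=r_{\ell+1}=0$. Define $f_0:=0$ and
\begin{equation}\label{eq:recursion}
    f_{\ell+1}:=W_{\ell+1}(f_\ell+D_\ell)-\tfrac13H_{\ell+1}+r_{\ell+1},\qquad 0\leq\ell<L.
\end{equation}
If layer $\ell$ is regular and layer $\ell+1$ satisfies (R2), then
\[
    y_{\ell+1}=W_{\ell+1}\big(y_\ell-q(y_\ell)y_\ell\big)-\tfrac13H_{\ell+1}+r_{\ell+1},\qquad u_{\ell+1}=W_{\ell+1}\big(a_{\ell+1}\kappa^{-1}M_\ell\xi\big).
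\]
By induction, $f_{\ell+1}=y_{\ell+1}-u_{\ell+1}$ in this case.

On $\{I_\ell=1\}$, estimate \eqref{eq:sizes} shows that $D_\ell$ differs from $q(u_\ell)u_\ell-q(y_\ell)y_\ell$ by at most $Cb_\ell^{5/2}$. Together with Lemmas~\ref{lem:algebra} and~\ref{lem:gauss}, this gives
\begin{equation}\label{eq:forcing}
    \|D_\ell\|_n\leq Cb_\ell\|f_\ell\|_n+Cb_\ell^{5/2},\qquad
    \E[\|H_{\ell+1}\|_n^2\mid\cF_\ell]\leq Cb_\ell^3,\qquad
    \E[\|r_{\ell+1}\|_n^2\mid\cF_\ell]\leq Cb_\ell^5.
\end{equation}
By Lemma~\ref{lem:gauss}(b), the first two terms in \eqref{eq:recursion} are conditionally orthogonal. We use $(s+t)^2\leq(1+b_\ell)s^2+(1+b_\ell^{-1})t^2$ twice, to split off $r_{\ell+1}$ and $D_\ell$. Since $b_\ell\leq1$, we obtain
\begin{equation}\label{eq:energy}
    \E[\|f_{\ell+1}\|_n^2\mid\cF_\ell]\leq(1+b_\ell)\big(\|f_\ell+D_\ell\|_n^2+Cb_\ell^3\big)+Cb_\ell^4\leq(1+C_1b_\ell)\|f_\ell\|_n^2+C_1b_\ell^3
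\end{equation}
for some constant $C_1$.

\smallskip\noindent\emph{Step 3: all layers.}
Put $\ell_j:=\min\{jn,L\}$. Below, $j$ ranges over the non-negative integers with $\ell_j<L$. Since $\min\{L,n\}\leq N$,
\begin{equation}\label{eq:sums}
    \sum_{\ell=\ell_j}^{L-1}b_\ell^k\leq CN^{1-k}e^{-2kj/5}\qquad(k\geq1).
\end{equation}
Let $\omega$ be the norm from Lemma~\ref{lem:gauss}(c), which is equivalent to $\|\cdot\|_n$, and put $E_j:=\E\,\omega(f_{\ell_j})$. By \eqref{eq:energy},
\[
    \Psi_\ell:=\Big(\|f_\ell\|_n^2+C_1\sum_{s=\ell}^{L-1}b_s^3\Big)\prod_{s=\ell}^{L-1}(1+C_1b_s)
\]
is a non-negative supermartingale. Integrating the maximal inequality gives $\E[\max_{\ell\geq m}\Psi_\ell^{1/2}\mid\cF_m]\leq2\Psi_m^{1/2}$. With \eqref{eq:sums}, it follows that
\begin{equation}\label{eq:maximal}
    \E\max_{\ell_j\leq\ell\leq L}\|f_\ell\|_n\leq CE_j+CN^{-1}e^{-3j/5}.
\end{equation}

The error created in the $j$th block of layers is
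\[
    F_j:=f_{\ell_{j+1}}-W_{\ell_{j+1}}\cdots W_{\ell_j+1}f_{\ell_j}.
\]
It is the sum of the terms $D_\ell$, $-\frac13H_{\ell+1}$ and $r_{\ell+1}$, for $\ell_j\leq\ell<\ell_{j+1}$, each multiplied by the subsequent weight matrices of the block. Multiplication by an independent weight matrix preserves $\E\|\cdot\|_n^2$ and does not increase $\E\|\cdot\|_n$. For the terms $D_\ell$ and $r_{\ell+1}$ we use the triangle inequality. The partial sums of the Hermite terms satisfy $h_{\ell+1}=W_{\ell+1}h_\ell+H_{\ell+1}$, so their second moments add by Lemma~\ref{lem:gauss}(b). Hence \eqref{eq:forcing}, \eqref{eq:sums} and \eqref{eq:maximal} give
\[
    \E\|F_j\|_n\leq C\sum_{\ell=\ell_j}^{\ell_{j+1}-1}\big(b_\ell\,\E\|f_\ell\|_n+b_\ell^{5/2}\big)+C\Big(\sum_{\ell=\ell_j}^{\ell_{j+1}-1}b_\ell^3\Big)^{1/2}\leq Ce^{-2j/5}E_j+CN^{-1}e^{-3j/5}.
\]
If the block has full length $n$, then Lemma~\ref{lem:gauss}(c) and $\vartheta^n\leq e^{-0.24}$ yield
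\[
    E_{j+1}\leq\big(e^{-0.24}+Ce^{-2j/5}\big)E_j+CN^{-1}e^{-3j/5}.
\]
Since $E_0=0$ and $\prod_j(1+Ce^{-2j/5})<\infty$, we conclude that $E_j\leq CN^{-1}e^{-0.24j}$. Consequently,
\begin{equation}\label{eq:blocks}
    \E\|F_j\|_n\leq CN^{-1}e^{-3j/5},\qquad
    \E\max_{\ell\leq L}\frac{\|f_\ell\|_n}{\sqrt{b_\ell}}\leq\frac C{\sqrt N}\sum_{j\geq0}e^{(j+1)/5-0.24j}\leq\frac C{\sqrt N}.
\end{equation}

\smallskip\noindent\emph{Step 4: every layer is regular.}
By Lemma~\ref{lem:linear}, the probability that $\widehat B_L\preceq(1-\delta)Q$ while (R1) fails at some layer is at most $\eta/2+o(1)$. If the first irregular layer $\ell$ satisfies (R1) and (R2), then $\|f_\ell\|_n>\varepsilon\sqrt{b_\ell}$. This has probability $o(1)$, by \eqref{eq:blocks} and $N\geq\log n$.

It remains to bound the probability that a regular layer $\ell$ is followed by a violation of (R2). Put $\sigma_\ell^2:=\sup_{\xi\in\Omega}\|y_\ell(\xi)\|_2^2/n$. By \eqref{eq:sizes} and Lemma~\ref{lem:gauss}(d), for large $n$ the conditional probability of such a violation is at most
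\begin{equation}\label{eq:violation}
    n\exp\Big(-\frac{(1-2\varepsilon)^2\pi^2}{8\sigma_\ell^2}\Big).
\end{equation}
If $N>\log^2n$, we use $\sigma_\ell^2\leq Cb_\ell$. The sum of \eqref{eq:violation} over all $\ell\geq0$ is then at most $Cn^2e^{-cN}=o(1)$.

Now suppose that $N\leq\log^2n$ for infinitely many terms of the sequence, and consider these terms. Then $\alpha=0$ and $L\leq\log^2n$. For $\xi\in\Omega$, condition (R1) gives $\xi^*\widehat A_\ell\xi+\mu\|\xi\|_2^2\leq1-\delta$. Therefore
\[
    |1+\xi^T\widehat A_\ell\xi|\geq1-\xi^*\widehat A_\ell\xi\geq\delta+\mu\|\xi\|_2^2\geq(1+\delta)\mu\|\xi\|_2^2,
\]
and
\[
    \frac{\|u_\ell(\xi)\|_2^2}{n}=\frac{\xi^*V_\ell\xi}{N|1+\xi^T\widehat A_\ell\xi|}\leq\frac{2(1+\varepsilon)}{(1+\delta)\mu N}=\frac{(1+\varepsilon)\pi^2}{8(1+\delta)\log n}.
\]
By (R3), $\sigma_\ell$ exceeds the square root of the right-hand side by at most $C_\Omega\varepsilon/\sqrt{\log n}$, where $C_\Omega$ is the constant in Lemma~\ref{lem:algebra}. We fix $\varepsilon<1/2$ so small that \eqref{eq:violation} is at most $n^{-\delta/2}$. The sum over at most $\log^2n$ layers is again $o(1)$.

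Thus, outside an event of probability $\eta/2+o(1)$, the condition $\widehat B_L\preceq(1-\delta)Q$ implies that layer $L$ is regular. In that case $w^Ty_L\in\cH$ is the required extension, and the difference in \eqref{eq:main} equals $w^Tf_L$.

\smallskip\noindent\emph{Step 5: the relative error.}
Let $g_j:=W_{\ell_{j+1}+1}^T\cdots W_L^Tw$, and let $m_j$ be the first column of $M_{\ell_{j+1}}$. Then $w^Tf_L=\sum_jg_j^TF_j$. For every $j$, the first coordinate of $p_L$ is $g_j^Tm_j$. Hence
\[
    \Big(\frac{\|w^Tf_L\|_\cH}{\|p_L\|_2}\Big)^{1/6}\leq\sum_j\Big(\frac{\|g_j^TF_j\|_\cH}{|g_j^Tm_j|}\Big)^{1/6}.
\]
The vector $g_j$ is rotation invariant and independent of $(F_j,m_j)$, and the $j$th summand depends only on its direction. To compute the expectation of this summand we may therefore take $g_j$ to be standard Gaussian. The Cauchy--Schwarz inequality in $g_j$, followed by H\"older's inequality, bounds the expectation by
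\[
    C\,\E\Big(\frac{\sqrt n\,\|F_j\|_n}{\|m_j\|_2}\Big)^{1/6}\leq C\big(\sqrt n\,\E\|F_j\|_n\big)^{1/6}\big(\E\|m_j\|_2^{-1/5}\big)^{5/6}.
\]
For $t=-1/5$ we have $t(t-2)/4=0.11$, so \eqref{eq:chi} gives $(\E\|m_j\|_2^{-1/5})^5\leq e^{0.56(j+1)}$ for large $n$. By \eqref{eq:blocks}, the last display is at most $C(\sqrt n\,N^{-1}e^{-0.04j})^{1/6}$. We sum over $j$ and apply Markov's inequality with failure probability $\eta/4$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Suppose the theorem is false for some $\eta$. Then there are pairs $(n_k,L_k)$ with $n_k\geq k$ for which the estimate with $C=k$ fails with probability greater than $\eta$. Along a subsequence, $\kappa\to\alpha$. By Lemma~\ref{lem:linear}(c), there is a multiple $Q$ of the identity such that $\Prob(\widehat B_L\preceq Q/2)\geq1-\eta/2$ for large $k$. Apply Proposition~\ref{prop:main} with $\delta=1/2$ and failure probability $\eta/2$.

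For large $k$, the set $\Omega$ contains the polydisc of a fixed radius $c>0$ around every point of $\kappa[0,1]^{n_0}$. Since $\sqrt n/N=\kappa^{-1}N^{-1/2}$, Cauchy's estimate shows that, with probability at least $1-\eta$,
\[
    |\partial^\nu(\cR_L-\cS_L)(x)|\leq\nu!\,(\kappa/c)^{|\nu|}\,C\kappa^{-1}N^{-1/2}\|p_L\|_2
\]
for all $\nu$ and all $x\in[0,1]^{n_0}$. The constants do not depend on $k$, which is a contradiction.
\end{proof}

\section{The nearest singularity}\label{sec:pole}

Fix $v\in\R^{n_0}\setminus\{0\}$. At the input $x=\mathrm isv/\kappa$ with $s\geq0$, every neuron is purely imaginary. The imaginary parts satisfy
\[
    \tilde y_0(s)=\kappa^{-1}sM_0v,\qquad \tilde z_\ell(s)=W_\ell\tilde y_{\ell-1}(s),\qquad \tilde y_\ell(s)=\tan\tilde z_\ell(s).
\]
Let $[0,s_*)$ be the largest interval on which $\|\tilde z_\ell(s)\|_\infty<\pi/2$ for $\ell=1,\ldots,L$. Since $\tilde z_1$ is linear in $s$, we have $0<s_*<\infty$ almost surely. We first check that the singularity at $s_*$ reaches the output.

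\begin{lemma}\label{lem:pole}
Almost surely, $\Lambda(\cR_L;\{v\})\geq\kappa/s_*$.
\end{lemma}
\begin{proof}
By maximality, some layer $\ell\leq L$ satisfies $\sup_{s<s_*}\|\tilde z_\ell(s)\|_\infty=\pi/2$. Then $\tilde y_\ell$ is unbounded on $[0,s_*)$. If $\ell<L$, then $\tilde z_{\ell+1}$ is also unbounded, because $W_{\ell+1}$ is almost surely invertible. This contradicts the definition of $s_*$, so $\tilde y_L$ is unbounded.

The vectors $w$ for which $w^T\tilde y_L$ is bounded form a proper subspace that depends only on the hidden weights. Hence $w^T\tilde y_L$ is almost surely unbounded. It is real analytic on $[0,s_*)$, so the Taylor series of $t\mapsto\cR_L(tv/\kappa)$ at zero has radius of convergence at most $s_*$. Since the origin belongs to the cube, the claim follows.
\end{proof}

\begin{lemma}\label{lem:blowup}
For fixed $s>0$ and $\varepsilon\in(0,1/4)$,
\[
    \Prob(s_*>s)\leq\Prob\big((1-4\varepsilon)s^2\,v^T\widehat B_Lv\leq1\big)+o(1).
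\]
\end{lemma}
\begin{proof}
At the fixed value $s$, the vectors $\tilde y_\ell$ are almost surely defined and non-zero. Put $Y_\ell:=\|\tilde y_\ell\|_2^2/n$. Then $\tilde z_\ell=\sqrt{Y_{\ell-1}}\,\zeta_\ell$, where $\zeta_1,\zeta_2,\ldots$ are independent standard Gaussian vectors in $\R^n$. Let $T_\ell:=\|\zeta_\ell\|_2^2/n$, $\Pi_\ell:=T_1\cdots T_\ell$ with $\Pi_0:=1$, and $m:=\min\{L,n^2\}$. For large $n$, each of the inequalities
\[
    T_\ell\leq1+\varepsilon,\qquad \frac1n\sum_{i=1}^n\zeta_{\ell,i}^4\geq3(1-\varepsilon),\qquad \|\zeta_\ell\|_\infty^2\geq2(1-\varepsilon)\log n
\]
fails with probability at most $\exp(-n^c)$, where $c=c(\varepsilon)>0$. We may thus assume that they hold for all $\ell\leq m$.

Suppose that $s_*>s$. The third inequality gives
\begin{equation}\label{eq:survival}
    \frac1{Y_{\ell-1}}\geq(1-\varepsilon)\frac{8\log n}{\pi^2}\qquad(1\leq\ell\leq m).
\end{equation}
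Since $\tan^2t\geq t^2+\frac23t^4$ for $|t|<\pi/2$, the first two inequalities give
\[
    Y_\ell\geq T_\ell Y_{\ell-1}\big(1+2(1-2\varepsilon)Y_{\ell-1}\big).
\]
By \eqref{eq:survival}, $Y_{\ell-1}$ is uniformly small. Taking reciprocals, we obtain for large $n$
\[
    \frac{\Pi_\ell}{Y_\ell}\leq\frac{\Pi_{\ell-1}}{Y_{\ell-1}}-2(1-3\varepsilon)\Pi_{\ell-1}.
\]
We sum over $1\leq\ell\leq m-1$ and apply \eqref{eq:survival} to $Y_{m-1}$. For large $n$ this yields
\[
    1\geq(1-3\varepsilon)\,Y_0\Big(2\sum_{\ell=0}^{m-1}\Pi_\ell+\frac{8\log n}{\pi^2}\Pi_{m-1}\Big).
\]
The sequence $(Y_0\Pi_\ell)_{\ell\geq0}$ has the same law as $(s^2v^TV_\ell v/N)_{\ell\geq0}$. The right-hand side is therefore distributed as
\[
    (1-3\varepsilon)s^2\,v^T\big(\widehat A_m+\tfrac\mu2V_{m-1}\big)v.
\]
It remains to show that the matrix in parentheses differs from $\widehat B_L$ by $o(1)$ in probability. We have $\widehat A_L-\widehat A_m\to0$ by Lemma~\ref{lem:linear}(a). If $N\leq\log^2n$, then $\mu$ is bounded and $V_{m-1}\to2I$ by Lemma~\ref{lem:linear}(b). If $N>\log^2n$, then $\mu\to0$ and $V_{m-1}$ is tight. In both cases $\mu(\frac12V_{m-1}-I)\to0$.
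\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
By passing to subsequences, we may assume that $\kappa\to\alpha$. We begin with the upper bound. Fix $\delta\in(0,1/2)$ and $\eta\in(0,1)$. The open sets $\{P:(1-2\delta)Q\prec P\prec(1-\delta)Q\}$, with $Q$ positive definite, cover the positive definite cone. By Lemma~\ref{lem:linear}(c), finitely many of them together contain $\widehat B_L$ with probability at least $1-\eta$. Apply Proposition~\ref{prop:main} to each of the corresponding matrices $Q$, with total failure probability $\eta$.

For large $n$, the domain $\Omega$ belonging to $Q$ contains all points $\kappa x+tv$ with $x\in[0,1]^{n_0}$, $v\in\R^{n_0}$, $t\in\C$ and $|t|^2v^TQv\leq1-\delta$. Cauchy's estimate in $t$ shows that, with probability at least $1-2\eta$, one of these matrices $Q$ satisfies
\begin{equation}\label{eq:upper}
    \kappa^{-2}\Lambda(\cR_L;K)^2\leq\max_{v\in K}\frac{v^TQv}{1-\delta}\leq\max_{v\in K}\frac{v^T\widehat B_Lv}{(1-\delta)(1-2\delta)}.
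\end{equation}

For the lower bound, first let $K=\{v\}$. Set $\Gamma:=\kappa^{-2}\Lambda(\cR_L;\{v\})^2$ and $\Gamma':=v^T\widehat B_Lv$. By \eqref{eq:upper} and Lemma~\ref{lem:linear}(c), the pair $(\Gamma,\Gamma')$ is tight. Every subsequential limit satisfies $\Gamma_\infty\leq\Gamma'_\infty$ and $\Gamma'_\infty>0$ almost surely. On the other hand, Lemmas~\ref{lem:pole} and~\ref{lem:blowup} give, for $t>0$,
\[
    \Prob(\Gamma<t)\leq\Prob(s_*>t^{-1/2})\leq\Prob\big((1-4\varepsilon)\Gamma'\leq t\big)+o(1).
\]
Passing to the limit and letting $\varepsilon\to0$, we find that $\Gamma_\infty$ stochastically dominates $\Gamma'_\infty$. Together with $\Gamma_\infty\leq\Gamma'_\infty$, this forces $\Gamma_\infty=\Gamma'_\infty$ almost surely. Hence $\Gamma/\Gamma'\to1$ in probability.

For general $K$, we use $\Lambda(\cR_L;K)\geq\Lambda(\cR_L;\{v\})$ for the non-zero points $v$ of a finite net in $K$. By Lemma~\ref{lem:linear}(c), if the net is fine enough, then with probability at least $1-\eta$ the maximum of $v^T\widehat B_Lv$ over the net is at least $1-\delta$ times its maximum over $K$. This completes the proof.
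\end{proof}

\section{Consequences for analyticity, mixed derivatives and Lipschitz continuity}\label{sec:consequences}

We first evaluate the radius of analyticity in the three regimes of depth.

\begin{corollary}\label{cor:regimes}
\begin{enumerate}
    \item[(a)] If $L=o(n)$, then $\rho(\cR_L)^2\,(4L+16\pi^{-2}\log n)/n\to1$ in probability.
    \item[(b)] If $L/n\to\tau\in(0,\infty)$, then $\rho(\cR_L)^{-2}\Rightarrow8\,\lambda_{\max}\big(\int_0^{\tau/2}G_tG_t^T\,\dd t\big)$.
    \item[(c)] If $L/n\to\infty$ and $K$ is a centered ellipsoid with semi-axes $r_1,\ldots,r_{n_0}>0$, then
    \[
        \Prob\big(\Lambda(\cR_L;K)<1\big)\longrightarrow\exp\Big(-4\sum_{j=1}^{n_0}r_j^2\Big).
    \]
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:radius} and Lemma~\ref{lem:linear}(b). For (c), write $K=\{v:v^T\Sigma^{-1}v\leq1\}$, so that $\tr\Sigma=\sum_jr_j^2$. Theorem~\ref{thm:radius} and Corollary~\ref{cor:jointlaw} give $\Lambda(\cR_L;K)^2\Rightarrow\max_{v\in K}v^TAv$. The limit has no atoms, and it is less than one exactly when $XX^T\succ8\Sigma$.

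A Wishart matrix with $n_0+1$ degrees of freedom has density proportional to $e^{-\tr S/2}$ on the positive definite cone. Translating the cone gives the classical formula
\begin{equation}\label{eq:wishart}
    \Prob(XX^T\succ P)=e^{-\tr P/2}\qquad(P\succeq0).
\end{equation}
Take $P=8\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Theorem~\ref{thm:formula}, $(\cR_L-\cS_L)/\|p_L\|_2\to0$ in probability in $C^k([0,1]^{n_0})$. The function $\cS_L/\|p_L\|_2$ depends continuously on $(A_L,\dir p_L)$. By Corollary~\ref{cor:jointlaw}, it converges in distribution to $\dir(A\gamma)^Tx/\sqrt{1+x^TAx}=\cS_\infty(x)$. Formula \eqref{eq:rayleigh} is Corollary~\ref{cor:regimes}(c) for the ball of radius $r$.
\end{proof}

Next we turn to the quantities estimated in \cite{DFZ}. For $u\subseteq\{1,\ldots,n_0\}$, write $D^u:=\prod_{j\in u}\partial_j$. If $|u|$ is even, let $\haf(A_u)$ be the sum of $\prod_{\{i,j\}\in\pi}A_{ij}$ over all partitions $\pi$ of $u$ into pairs. Let $\Lip_2$ denote the Euclidean Lipschitz constant on $[0,1]^{n_0}$.

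\begin{corollary}\label{cor:derivatives}
If $L=o(n)$, then $\frac n4\Lip_2(\cR_L)^2\Rightarrow\chi^2_{n_0}$. If $L/n\to\infty$, then $\Lip_2(\cR_L)/\|p_L\|_2\Rightarrow\Lip_2(\cS_\infty)$. In the latter case, for $k\in\N$ and $|u|=2k+1$,
\[
    \frac{D^u\cR_L(0)}{\|p_L\|_2}\Rightarrow(-1)^k(2k-1)!!\sum_{j\in u}\frac{(A\gamma)_j}{\|A\gamma\|_2}\haf(A_{u\setminus\{j\}}),
\]
and, with a standard exponential random variable $\mathcal E$, jointly for $k\in\N$,
\[
    \frac{\partial_1^{2k+1}\cR_L(0)}{(2k+1)!\,\partial_1\cR_L(0)}\Rightarrow(-1)^k\binom{2k}{k}\mathcal E^{-k}.
\]
\end{corollary}
\begin{proof}
If $L=o(n)$, then $A_L\to0$ and $V_L\to2I$ in probability. Theorem~\ref{thm:formula} gives $\Lip_2(\cR_L)/\|p_L\|_2\to1$. Given $\cF_L$, the vector $p_L$ has law $\mathcal N(0,2V_L/(n+1))$, which proves the first claim. The other claims follow from Theorem~\ref{thm:deep} and the expansion
\[
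    (1+x^TAx)^{-1/2}=\sum_{k\geq0}(-1)^k\binom{2k}{k}4^{-k}(x^TAx)^k
\]
near the origin. For the mixed derivatives, use $D^{u'}(x^TAx)^k=2^kk!\haf(A_{u'})$ when $|u'|=2k$. For the last formula, let $e_1$ be the first canonical basis vector. By \eqref{eq:wishart}, $\Prob(4/A_{11}>t)=\Prob(XX^T\succ2te_1e_1^T)=e^{-t}$, so we may take $\mathcal E=4/A_{11}$.
\end{proof}

The scope of these results is limited in three ways. The biases are zero, and we do not determine the limit laws for other biases. The input dimension is fixed, and we do not track the dependence of the constant in Theorem~\ref{thm:formula} on it. Finally, Theorem~\ref{thm:radius} comes without a rate of convergence.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:algebra}
Let $\Omega\subseteq\C^{n_0}$ be non-empty, bounded, open and convex. Let $\cH$ be the closed subspace of holomorphic functions in the Sobolev space $H^{n_0+1}(\Omega)$. There is $C_\Omega$ such that
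\[
    \sup_\Omega|f|\leq C_\Omega\|f\|_\cH,\qquad\|fg\|_\cH\leq C_\Omega\|f\|_\cH\|g\|_\cH\qquad(f,g\in\cH).
\]
For every $h<\pi/2$ there is $C$ such that $f\in\cH$ and $\sup_\Omega|f|\leq h$ imply $\tanh f\in\cH$ and
\[
    \|\tanh f-f+f^3/3\|_\cH\leq C\|f\|_\cH^5(1+\|f\|_\cH)^{n_0+1}.
\]
\end{lemma}
\begin{proof}
The order $s:=n_0+1$ exceeds half the real dimension of $\Omega$. The first two estimates are the Sobolev embedding and the algebra property \cite[Theorems~4.12 and~4.39]{AF}. The embedding theorem also gives $\|\partial^\nu f\|_{L^{2s/|\nu|}}\leq C\|f\|_\cH$ for $1\leq|\nu|\leq s$.

Write $\tanh t-t+t^3/3=t^5\psi(t)$. The function $\psi$ is holomorphic for $|t|<\pi/2$, so each of its derivatives is bounded for $|t|\leq h$. The Fa\`a di Bruno formula and H\"older's inequality give $\|\psi(f)\|_\cH\leq C(1+\|f\|_\cH)^s$. The algebra property now proves the claim.
\end{proof}

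In the next lemma, $\|\cdot\|_n$ and $q$ are as in the proof of Proposition~\ref{prop:main}, and $\langle\cdot,\cdot\rangle_n$ is the inner product of $\|\cdot\|_n$.

\begin{lemma}\label{lem:gauss}
Let $y,f\in\cH^n$ be deterministic, and let $W$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Set $z:=Wy$ and $H:=z^3-3q(y)z$.
\begin{enumerate}
    \item[(a)] $\E\|z\|_n^2=\|y\|_n^2$, and $\E\|z_i\|_\cH^{2k}\leq(2k-1)!!\,\|y\|_n^{2k}$ for $k\in\N$.
    \item[(b)] $\E\langle Wf,H\rangle_n=0$ and $\E\|H\|_n^2\leq C\|y\|_n^6$.
    \item[(c)] For a standard Gaussian $g\in\R^n$, let $\omega(y):=\E\|n^{-1/2}g^Ty\|_\cH$. This is a norm, $3^{-1/2}\|y\|_n\leq\omega(y)\leq\|y\|_n$, and $\E\,\omega(Wy)=\vartheta\,\omega(y)$.
    \item[(d)] If $\sup_{\xi\in\Omega}\|y(\xi)\|_2^2\leq n\sigma^2$, then $\Prob(\sup_\Omega|z_i|>C_\Omega\|y\|_n+t)\leq e^{-t^2/(2\sigma^2)}$ for $t>0$.
\end{enumerate}
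\end{lemma}
\begin{proof}
(a) The element $z_i$ is a centered Gaussian vector in a finite-dimensional real Hilbert space. Hence $\|z_i\|_\cH^2$ is distributed as $\sum_j\lambda_jg_j^2$ with $\lambda_j\geq0$ and $\sum_j\lambda_j=\|y\|_n^2$. Apply Jensen's inequality.

(b) Pointwise on $\Omega$ we have $\E z_i^2=q(y)$. Wick's formula gives $\E[W_{ij}z_i^3]=3q(y)\,\E[W_{ij}z_i]$, that is, $\E[W_{ij}H_i]=0$. Since $\langle(Wf)_i,H_i\rangle_\cH=\sum_j\langle f_j,W_{ij}H_i\rangle_\cH$, the first claim follows. The second follows from (a) and the algebra property.

(c) We have $\omega(y)=\E\|z_1\|_\cH$. The two bounds follow from (a) and H\"older's inequality. Given $g$, the vector $W^Tg$ is distributed as $n^{-1/2}\|g\|_2$ times a standard Gaussian vector. This proves the identity.

(d) As a function of the standard Gaussian vector $\sqrt n\,(W_{ij})_j$, the supremum is $\sigma$-Lipschitz, and its mean is at most $C_\Omega\|y\|_n$. Apply the Gaussian concentration inequality \cite[Theorem~5.6]{BLM}.
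\end{proof}

The following is a special case of Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, combined with uniqueness for stochastic differential equations with smooth coefficients.

\begin{lemma}\label{lem:echeverria}
Consider a non-exploding diffusion on $\R^m\times\sphere^{k}$ that is given by a stochastic differential equation with smooth coefficients, and let $\cL$ be its generator. If a probability measure $\pi$ satisfies $\int\cL\phi\,\dd\pi=0$ for all smooth compactly supported $\phi$, then $\pi$ is invariant.
\end{lemma}

\end{document}
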